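\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{stabilitycondition}{Stability Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Double Robustness for Heterogeneous\\
Survival Treatment Effects under Time-Varying Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous survival treatment effects (HSTEs) compare a patient's chances of
survival under two treatment sequences. \citet{garriga2026} recently proposed
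an HSTE learner for \textit{time-varying treatments} and history-dependent
censoring, and proved it doubly robust and Neyman-orthogonal. Their proof has
two parts: a backward induction that identifies the target, and a formula for
the bias of the pseudo-outcome. We show that the first part can be removed. The
bias formula has a proof of a few lines, and this proof still works when the
candidate regressions depend on the potential outcome. Identification is the
special case in which every regression \textit{equals} the potential outcome.
This gives a self-contained proof of double robustness and
Neyman-orthogonality under the original assumptions. The quasi-oracle rate
follows too, with an explicit constant and without uniform true overlap.
\end{abstract}

\section{Introduction}

A patient in intensive care is treated many times and may leave observation
before the outcome is known. Both treatment and dropout respond to the
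patient's changing condition. For this situation, \citet{garriga2026} construct
a doubly robust (DR) pseudo-outcome whose regression on the patient's history
estimates the heterogeneous survival treatment effect (HSTE). Here,
\textit{\textbf{our goal is a simpler proof of their main theorem, which states
that this pseudo-outcome is doubly robust and Neyman-orthogonal}}.

A proof has two tasks. First, it must compare the mean of the pseudo-outcome
with a quantity $m_0$ that is defined from the observed data by nested
regressions. Second, it must show that $m_0$ is the counterfactual survival
probability. The original proof handles the first task with a remainder lemma.
For the second, it introduces a counterfactual continuation function at every
stage and matches it to the observed regression by backward induction, with
separate steps for the final interval, censoring, prescribed treatment and
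natural treatment.

We observe that the second task is an instance of the first. The remainder
lemma has the form
\[
\E[\text{pseudo-outcome}]
= m_0+\sum_{\text{stages}}
\E[\text{weight}\times\text{probability error}\times\text{regression error}].
\]
Under exchangeability, its proof is unchanged if the candidate regressions may
depend on the potential survival indicator $Z$. Now use the true probabilities,
and use $Z$ itself as the regression at every stage. The right side is $m_0$,
because there is no probability error. The left side is $\E[Z]$, because a
perfect prediction leaves no residual to correct. Hence $m_0=\E[Z]$.

We make three \textbf{contributions}:
\textbf{(1)} we obtain identification by one substitution in the remainder
lemma, so that the counterfactual continuation functions and their induction
are not needed.
\textbf{(2)} we prove Theorem~1 of \citet{garriga2026} from a single expansion,
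which treats all stages alike.
\textbf{(3)} we deduce their rate bound (Theorem~2) from the same lemma, with an
explicit constant and no uniform lower bound on the true probabilities.

\section{Related Work}

\textbf{Observed-data proofs of double robustness.}
The pseudo-outcome is a longitudinal augmented inverse-probability-weighted
score \citep{bang2005}. The product form of its bias, and the resulting
robustness stage by stage, appear in \citet[Lemma~1]{luedtke2017} and
\citet{rotnitzky2017}. \citet[App.~A.5]{ran2026} give a short recursive proof
of the latter. These arguments compare the score with the observed-data
g-formula, whose causal meaning is a further theorem \citep{robins1986}.
Accordingly, in survival settings, \citet[Propositions~1 and~2]{diaz2022},
\citet[Theorems~1 and~2]{qiu2025} and, closest to us,
\citet[Proposition~1 and Lemma~1]{garriga2026} each pair a robustness result
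with a separate identification result. For candidates that depend only on the
history, our Lemma~\ref{lem:remainder} is this known bias formula.
\citet{qiu2025} also specialize the nuisances in their robust formula to obtain
a weighting formula, after identification has been established.

\textbf{Full-data proofs of double robustness.}
A second tradition rewrites the augmented score as the full-data outcome plus a
correction. See \citet{robins1992} for censoring, \citet{lunceford2004} for a
single treatment, and \citet[Ch.~10]{tsiatis2006} for monotone coarsening, a
framework that \citet{zhang2013} apply to treatment regimes. The algebra behind
our substitution is equivalent to this rewriting, and the merging of treatment
and censoring into one indicator is also standard. In those proofs, however, a
regression is correct when it is a conditional mean of the full-data outcome.
To apply them to regressions defined by an observed-data recursion, one still
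has to show that the two notions agree at each stage. Our proof never makes
this comparison.

\textbf{Research Gap.}
The proofs we know combine a robustness calculation with a stagewise
identification argument. We have not seen identification obtained by evaluating
the observed-data bias formula at the potential outcome. That step, and the
shortening it allows, is what we claim as new.

\section{Problem Setting}

\textbf{Notation.}
The model is that of \citet{garriga2026}. We start the clock at the landmark,
so our time $k$ is their time $t+k$, and we condition throughout on being at
risk at the landmark. The event time $T$ and the censoring time $C$ then take
values in $\{1,2,\dots\}$. The landmark history $H_0$ contains everything
recorded before the treatment $A_0$. With $X_k$ the covariates at time $k$, the
later histories are $H_k=(H_0,A_0,X_1,\dots,A_{k-1},X_k)$. We write $\E_h$ for
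expectation given $H_0=h$. As in the original, all results hold for almost
every $h$.

\textbf{Setup.}
Two observed indicators describe follow-up:
\[
U_k:=\one\{T>k,\ C\ge k\},\qquad E_k:=\one\{T>k,\ C>k\}.
\]
The history $H_k$ is recorded when $U_k=1$, and the treatment $A_k$ is given
when $E_k=1$. (The original writes $Y^{\mathrm{obs}}_{t+k}$ for $U_k$.) A
function with subscript $k$ is evaluated at $H_k$ unless stated otherwise. A
product with a vanishing indicator or weight is zero, even if its other factors
are undefined.

\textbf{Heterogeneous survival target.}
Fix integers $1\le L\le\tau$. A regime $\bar d=(d_0,\dots,d_{L-1})$ prescribes
the first $L$ treatments and leaves the later ones to their natural course. Let
$T^{\bar d}$ be its potential event time. For two regimes $\bar a$ and
$\bar b$, define
\[
Z^{\bar d}:=\one\{T^{\bar d}>\tau\},\qquad
S^{\bar d}(h):=\E_h[Z^{\bar d}],\qquad
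\theta(h):=S^{\bar a}(h)-S^{\bar b}(h).
\]
We omit the superscript while one regime is fixed. The treatment and censoring
mechanisms are
\begin{align*}
\pi_k&:=\PP(A_k=d_k\mid H_k,\,E_k=1), &&0\le k<L,\\
G_k&:=\PP(E_k=1\mid H_k,\,U_k=1), &&1\le k<\tau.
\end{align*}
We set $G_0:=1$ and $\pi_k:=1$ for $k\ge L$, and likewise for all candidates
and estimates.

\textbf{Identification.}
For each $\bar d\in\{\bar a,\bar b\}$, we keep the five original assumptions.
\begin{itemize}
\item[(A1)] \textit{Consistency:} $T^{\bar d}=T$ for a patient who follows
$\bar d$ until the prescription ends or the event occurs.\footnote{The case of
an event inside the intervention window is used in the same way in
\citet[App.~C]{garriga2026}, where it is attributed to consistency and the
temporal ordering.}
\item[(A2)] \textit{Sequential treatment exchangeability:}
$A_k\indep T^{\bar d}\mid H_k,\,E_k=1$ for $0\le k<L$.
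\item[(A3)] \textit{Treatment positivity:} $\pi_k>0$ almost surely on histories
compatible with $\bar d$.
\item[(A4)] \textit{Sequential independent censoring:}
$E_k\indep T^{\bar d}\mid H_k,\,U_k=1$ for $1\le k<\tau$.
\item[(A5)] \textit{Censoring positivity:} $G_k>0$ almost surely on histories
compatible with $\bar d$.
\end{itemize}

\section{Identification strategies}

One indicator records that the patient stays under observation and on the
regime at stage $k$. For $0\le k<\tau$, let
\[
I_k:=\begin{cases}
E_k\one\{A_k=d_k\}, & k<L,\\
E_k, & k\ge L,
\end{cases}
\qquad\quad p_k:=\pi_kG_k .
\]

\subsection{Continuation-regression representation}

The continuation regressions take values in $[0,1]$ and are defined by
\begin{equation}
m_\tau:=1,\qquad m_k:=\E[U_{k+1}m_{k+1}\mid H_k,\,I_k=1].
\label{eq:m}
\end{equation}
These are the original continuation nuisances. Indeed,
$U_{k+1}=\one\{T>k+1\}$ when $E_k=1$, and conditioning on $I_k=1$ fixes
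$A_k=d_k$ for $k<L$ and averages over $A_k$ for $k\ge L$.

\begin{proposition}
\label{prop:id}
Under (A1)--(A5), $m_0^{\bar d}(h)=S^{\bar d}(h)$.
\end{proposition}
\noindent\textit{Proof in App.~\ref{app:remainder}.}

\subsection{Weighting representation}

Given positive candidate mechanisms $\wt\pi_k$ and $\wt G_k$, put
$\wt p_k:=\wt\pi_k\wt G_k$. The weights before and after the decisions of stage
$k$ are $\wt\Lambda_k$ and $\wt R_k$, where
\begin{equation}
\wt\Lambda_0:=1,\qquad
\wt R_k:=\wt\Lambda_k\,\frac{I_k}{\wt p_k},\qquad
\wt\Lambda_{k+1}:=\wt R_kU_{k+1}.
\label{eq:weights}
\end{equation}
Thus $\wt R_k$ is $E_k$ times the original cumulative treatment and censoring
factors. Weights without a tilde use the true mechanisms, and weights with a hat
use fitted ones.

\section{Doubly Robust Learning of HSTEs}

\textbf{DR learner.}
For candidate regressions $\wt m_0,\dots,\wt m_{\tau-1}$, with $\wt m_\tau:=1$,
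the pseudo-outcome of one regime is
\begin{equation}
\Phi(\wt m,\wt p):=\wt m_0+\sum_{k=0}^{\tau-1}
\wt R_k\,(U_{k+1}\wt m_{k+1}-\wt m_k).
\label{eq:score}
\end{equation}
Let $\wt\eta$ collect $(\wt m,\wt\pi,\wt G)$ for both regimes, let $\eta_0$ be
the true collection, and put
\[
\Phi^{\bar a,\bar b}(\wt\eta):=\Phi^{\bar a}-\Phi^{\bar b},\qquad
\Psi(\wt\eta;h):=\E_h[\Phi^{\bar a,\bar b}(\wt\eta)]-\theta(h).
\]
The learner $\wh\theta_{\mathrm{DR}}$ regresses cross-fitted values of
$\Phi^{\bar a,\bar b}$ on $H_0$.

\subsection{Theoretical properties}

Call a candidate \emph{admissible} if
$\E_h[(\wt\Lambda_k+\wt R_k)(1+|\wt m_k|)]<\infty$ for all $k<\tau$. The
original conditions, namely bounded inverse weights and integrable terms, imply
this. Call a path $\epsilon\mapsto\eta_\epsilon$ of candidates \emph{regular}
if the nuisance values along the patient's trajectory are differentiable at
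$\epsilon=0$, almost surely or just in probability.

\begin{theorem}[Double robustness and Neyman-orthogonality]
\label{thm:dr}
Assume (A1)--(A5).
\begin{enumerate}
\item[(i)] Let $\wt\eta$ be admissible. Suppose that each regime has either
$\wt m=m$ or $(\wt\pi,\wt G)=(\pi,G)$. Then
$\E_h[\Phi^{\bar a,\bar b}(\wt\eta)]=\theta(h)$. The correct block may also
vary from stage to stage.
\item[(ii)] Let $\eta_\epsilon$ be a regular path through $\eta_0$ along which
the derivative at zero may be taken inside $\E_h$. Then
\[
\frac{\mathrm d}{\mathrm d\epsilon}\Psi(\eta_\epsilon;h)\Big|_{\epsilon=0}=0.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof in App.~\ref{app:dr}.}

\medskip
For the rate bound, let
$\mathcal R_h(\wh\theta):=\E[\{\wh\theta(h)-\theta(h)\}^2]$. Let
$e_{\mathrm{or}}(n)$ be this risk, at sample size $n$, when the same
second-stage procedure is run on $\Phi^{\bar a,\bar b}(\eta_0)$. With the
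squared $L_4$ errors $e_\pi,e_G,e_m$ of App.~\ref{app:rate}, put
\[
B_\eta(n):=\sum_{\bar d\in\{\bar a,\bar b\}}
\Bigl\{\sum_{k=0}^{L-1}e^{\bar d}_{\pi,k}\,e^{\bar d}_{m,k}
+\sum_{k=1}^{\tau-1}e^{\bar d}_{G,k}\,e^{\bar d}_{m,k}\Bigr\},
\qquad N:=L+\tau-1 .
\]

\begin{theorem}[Rate double robustness and quasi-oracle efficiency]
\label{thm:rate}
Assume (A1)--(A5). Suppose that the fitted regressions are bounded, that the
fitted treatment and censoring probabilities are at least $c\in(0,1]$, and that
Stability Condition~\ref{cond:stab} holds with constant $K$. Then
\[
\mathcal R_h(\wh\theta_{\mathrm{DR}})
\le K\bigl\{e_{\mathrm{or}}(n)+2Nc^{-2N}B_\eta(n)\bigr\}.
\]
\end{theorem}
\noindent\textit{Proof in App.~\ref{app:rate}.}

\begin{remark}
The learner therefore attains the oracle rate whenever
$B_\eta(n)=O\{e_{\mathrm{or}}(n)\}$. Every hypothesis of
Theorem~\ref{thm:rate}, including stability, is a hypothesis of the original
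theorem. The original also bounds the true $\pi_k$ and $G_k$ away from zero,
which we do not need.
\end{remark}

\textbf{Conclusion.}
Once the remainder formula is stated for regressions that may depend on the
potential outcome, it contains the identification result. The guarantees of the
DR learner then all rest on the single expansion~\eqref{eq:expand} below.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Theoretical properties of the DR learner}

\subsection{Preliminaries}

Fix a regime. Since $H_k$ contains all earlier histories and treatments,
$\wt\Lambda_k$ is $U_k$ times a function of $H_k$, and $\wt R_k$ is $I_k$ times
a function of $H_k$. Applying (A4) to the censoring decision and then (A2) to
the treatment decision gives
\begin{equation}
\E[I_k\mid H_k,\,Z,\,U_k=1]=G_k\pi_k=p_k .
\label{eq:p}
\end{equation}
As $H_k$ contains $H_0$, both \eqref{eq:m} and \eqref{eq:p} also hold under
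$\E_h$.

The true weights are well defined by (A3) and (A5). They are nonnegative and
satisfy $\E_h\Lambda_{k+1}\le\E_hR_k=\E_h\Lambda_k$ by \eqref{eq:p}. Hence they
all have mean at most one, and $(\wt m,p)$ is admissible for every bounded
$\wt m$.

\subsection{Exact conditional remainder and identification}
\label{app:remainder}

\begin{lemma}[Remainder for outcome-dependent regressions]
\label{lem:remainder}
Let $(\wt m,\wt p)$ be admissible, where $\wt p_k$ is a function of $H_k$ and
$\wt m_k$ is a function of $(H_k,Z)$. Then
\begin{equation}
\E_h[\Phi(\wt m,\wt p)]
=m_0(h)+\sum_{k=0}^{\tau-1}
\E_h\Bigl[\wt\Lambda_k\Bigl(1-\frac{p_k}{\wt p_k}\Bigr)(\wt m_k-m_k)\Bigr].
\label{eq:remainder}
\end{equation}
\end{lemma}

\begin{proof}
The score \eqref{eq:score} is affine in $\wt m$, and the coefficient of
$\wt m_k$ is $\wt\Lambda_k-\wt R_k=\wt\Lambda_k(1-I_k/\wt p_k)$. Write
$\xi_k:=U_{k+1}m_{k+1}-m_k$. Expanding around $\wt m=m$ gives
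\begin{equation}
\Phi(\wt m,\wt p)=m_0+\sum_{k=0}^{\tau-1}
\Bigl\{\wt R_k\,\xi_k
+\wt\Lambda_k\Bigl(1-\frac{I_k}{\wt p_k}\Bigr)(\wt m_k-m_k)\Bigr\}.
\label{eq:expand}
\end{equation}
All terms are integrable by admissibility. The first term in braces has mean
zero by \eqref{eq:m}. In the second, conditioning on $(H_k,Z)$ and $U_k=1$
replaces $I_k$ with $p_k$, by \eqref{eq:p}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Take $\wt p=p$ and $\wt m_0=\dots=\wt m_{\tau-1}=Z$. The right side of
\eqref{eq:remainder} is $m_0(h)$. It remains to check that every summand in
\eqref{eq:score} vanishes, for then $\Phi=Z$ and the left side is $S(h)$.

If $R_k\ne0$, the patient has followed the regime so far, $T>k$, and
$U_{k+1}=\one\{T>k+1\}$. For $k<\tau-1$, the residual is $(U_{k+1}-1)Z$. It is
zero because $U_{k+1}=0$ forces $T^{\bar d}=T=k+1$ by (A1), and hence $Z=0$.
For $k=\tau-1$, the residual is $U_\tau-Z$. It is zero because the whole
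prescription has been followed, so that $T^{\bar d}=T$.
\end{proof}

\subsection{Double robustness and Neyman-orthogonality}
\label{app:dr}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
(i) Each summand in \eqref{eq:remainder} has a zero factor, and $m_0(h)=S(h)$.
Subtract the two regimes.

(ii) Let a dot denote the derivative at $\epsilon=0$, where $\wt m=m$ and
$\wt p=p$. Differentiating \eqref{eq:expand} gives, for each regime,
\begin{equation}
\dot\Phi=\sum_{k=0}^{\tau-1}
\Bigl\{\dot R_k\,\xi_k+\Lambda_k\Bigl(1-\frac{I_k}{p_k}\Bigr)\dot m_k\Bigr\}.
\label{eq:derivative}
\end{equation}
Here $\dot R_k$ is $I_k$ times a function of $H_k$, and $\dot m_k$ is a function
of $H_k$. Both terms vanish when $U_k=0$. Given $H_k$ and $U_k=1$, they have
mean zero by \eqref{eq:m} and \eqref{eq:p}, respectively. Hence
$\dot\Psi=\E_h[\dot\Phi^{\bar a}-\dot\Phi^{\bar b}]=0$, where
Remark~\ref{rem:int} justifies taking the mean stage by stage.
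\end{proof}

\begin{remark}[Integrability]
\label{rem:int}
The hypothesis of (ii) makes $\dot\Phi^{\bar a}-\dot\Phi^{\bar b}=\sum_kD_k$
integrable, where $D_k$ is the contrast of the $k$th summands in
\eqref{eq:derivative}. A standard martingale argument shows that each $D_k$ is
then integrable. Let $\mathcal F_k$ be generated by the observed record up to
and including $U_k$ and, when recorded, $H_k$. Then $D_0,\dots,D_{k-1}$ are
$\mathcal F_k$-measurable, $|D_k|$ has a finite $\mathcal F_k$-measurable
bound, and $\E_h[D_k\mid\mathcal F_k]=0$. So conditioning $D_0+\dots+D_k$ on
$\mathcal F_k$ deletes its last term, and integrability passes from the full
sum to every partial sum.
\end{remark}

\begin{remark}[The meaning of regularity]
\citet{garriga2026} do not define regular paths. Their proof uses that the
weights stay bounded and that both error factors in \eqref{eq:remainder} are
$O(\epsilon)$. If this is taken as the definition, say with the errors measured
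in $L_2$, then \eqref{eq:remainder} and the Cauchy--Schwarz inequality give
$\Psi(\eta_\epsilon;h)=O(\epsilon^2)$ directly. Thus (ii) holds under that
reading too, and needs neither \eqref{eq:derivative} nor Remark~\ref{rem:int}.
\end{remark}

\subsection{Statistical convergence}
\label{app:rate}

\textbf{Cross-fitting and nuisance errors.}
Split the sample into a fixed number of folds, with proportions $\rho_v$
summing to one. Let $\wh\eta_v$ be fitted on the data $\mathcal T_v$ outside
fold $v$. Below, $\E_h$ averages over a fresh trajectory with the fit held
fixed. For a fitted function $g$ of $H_k$, put
\[
\|g\|_{k,\bar d}^4:=\E_{\mathcal T_v}\E_h\bigl[\Lambda_k^{\bar d}\,g^4\bigr].
\]
Weighting by the true $\Lambda_k^{\bar d}$ gives the uncensored regime-specific
law of $H_k$ that defines the original $L_4$ norms. Trajectories already ended
by the event contribute zero here; counting them otherwise, or conditioning on
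survival, would only enlarge the norm. Define
$e^{\bar d}_{m,k}:=\max_v\|\wh m^{\bar d}_{k,v}-m^{\bar d}_k\|_{k,\bar d}^2$,
and define $e^{\bar d}_{\pi,k}$ and $e^{\bar d}_{G,k}$ in the same way.

The second-stage hypothesis is the one that \citet{garriga2026} adopt from
\citet{kennedy2023}.

\begin{stabilitycondition}
\label{cond:stab}
Let
$\wh b_v:=\E_h[\Phi^{\bar a,\bar b}(\wh\eta_v)-\Phi^{\bar a,\bar b}(\eta_0)]$.
For a constant $K$ independent of $n$,
\[
\mathcal R_h(\wh\theta_{\mathrm{DR}})
\le K\Bigl\{e_{\mathrm{or}}(n)+\sum_v\rho_v\,\E[\wh b_v^{\,2}]\Bigr\}.
\]
\end{stabilitycondition}

As in the original, the last step is the Cauchy--Schwarz inequality. Keeping
the true weight inside the expectation makes uniform overlap unnecessary.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix a fold and suppress its index on the fits. For either regime,
\[
\wh\Lambda_k\Bigl(1-\frac{p_k}{\wh p_k}\Bigr)
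=\Lambda_k\Bigl(\prod_{j<k}\frac{\pi_jG_j}{\wh\pi_j\wh G_j}\Bigr)
\Bigl\{\frac{\wh\pi_k-\pi_k}{\wh\pi_k}
+\frac{\pi_k(\wh G_k-G_k)}{\wh\pi_k\wh G_k}\Bigr\}.
\]
In each of the two resulting terms, each of the $N$ fitted probabilities occurs
at most once in the denominator. The absolute value is therefore at most
$c^{-N}\Lambda_k(|\wh\pi_k-\pi_k|+|\wh G_k-G_k|)$.

By Lemma~\ref{lem:remainder}, $|\wh b_v|$ is then at most $c^{-N}$ times a sum
of $2N$ terms $\E_h[\Lambda_k|uw|]$, one for each summand of $B_\eta(n)$. Here
$u$ is a treatment or censoring error and $w=\wh m_k-m_k$. Since
$\E_h\Lambda_k\le1$, two applications of Cauchy--Schwarz give
\[
\E_{\mathcal T_v}\bigl(\E_h[\Lambda_k|uw|]\bigr)^2
\le\E_{\mathcal T_v}\E_h[\Lambda_ku^2w^2]
\le\|u\|_{k,\bar d}^2\,\|w\|_{k,\bar d}^2 .
\]
The square of a sum of $2N$ terms is at most $2N$ times the sum of their
squares. Hence $\E[\wh b_v^{\,2}]\le2Nc^{-2N}B_\eta(n)$ for every fold, and
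Stability Condition~\ref{cond:stab} completes the proof.
\end{proof}

\end{document}
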